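# Offset invariance forces position and content apart in nondegenerate pre-norm Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Zhong observed that trained transformers keep position and context in nearly orthogonal directions, and asked why. We prove that a simple behavioral requirement forces such a separation. Consider a causal pre-norm transformer of any depth, with learned absolute positions, softmax heads, and an activation such as SiLU or GPT-2's GELU. Assume that its weights satisfy explicit generic nondegeneracy conditions and that token features have a density. Suppose that shifting the input by one position changes the output by $\Delta$. Then, away from the ends of the window: (1) positional increments are orthogonal to content vectors in all layers, up to $O(\Delta)$; (2) the position–content cross terms of every query–key matrix are $O(\Delta)$; (3) if $\Delta=0$, the value maps have no common kernel and the window is long enough, hidden states are sums of sinusoids in the position, with one set of frequencies for all layers. The constants are uniform on compact sets of nondegenerate weights but are not explicit. The linear rate is optimal, and (1) fails without normalization. The results extend to very large generic vocabularies.

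## 1 Introduction

A transformer with absolute positions adds a position vector to each token vector, and nothing in its definition keeps the two apart afterwards. Song and Zhong (2023) found that trained models keep them apart anyway. They split the hidden state at position $t$ of sequence $c$ into mean effects,

$$h_{c,t}=\mu+\mathbf{pos}_t+\mathbf{ctx}_c+\mathbf{resid}_{c,t}. \tag{1}$$

Across layers, $\mathbf{pos}$ traces a sinusoidal curve, $\mathbf{ctx}$ clusters by topic, and the two are nearly orthogonal, or *incoherent*. They showed that incoherence lets the attention kernel factorize, and asked why it emerges from training.

That a geometry is useful does not show that a network must adopt it. Analyses of training usually build orthogonality into the model. We show that, under the assumptions below, it can be deduced from the outputs alone.

> *A nondegenerate pre-norm transformer that gives a document the same predictions wherever it starts must keep position orthogonal to content in every layer.*

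The result involves no optimizer, weight decay or large-width limit.

### 1.1 The model

A document is a sequence of token features $\xi_1,\xi_2,\ldots\in\mathbb R^m$. The window has learned positions $p_1,\ldots,p_T\in\mathbb R^d$. Layer $\ell\le L$ has a set of heads $\mathcal H_\ell$ and a set of neurons $\mathcal N_\ell$, not both empty. On a document placed at offset $o$, the network computes

$$
\begin{aligned}
h^0_t&=E\xi_t+p_{t+o},\qquad x^\ell_t=h^\ell_t\big/\sqrt{\|h^\ell_t\|^2+\varepsilon},\qquad F_t(\xi;o)=Ux^L_t,\\
h^\ell_t&=h^{\ell-1}_t+\sum_{\lambda\in\mathcal H_\ell}\sum_{s\le t}\alpha^\lambda_{ts}M_\lambda x^{\ell-1}_s+\sum_{i\in\mathcal N_\ell}\sigma(a_i\cdot x^{\ell-1}_t+\beta_i)\,b_i+c_\ell .
\end{aligned}\tag{2}
$$

Here $\varepsilon>0$, and $\alpha^\lambda_{ts}$ is the softmax over $s\le t$ of $(x^{\ell-1}_t)^\top W_\lambda x^{\ell-1}_s+w_\lambda\cdot x^{\ell-1}_s$. The parameter $\theta$ collects all weights, including $E$ and the $p_j$.

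The activation $\sigma$ is real on $\mathbb R$ and meromorphic on $\mathbb C$, with infinitely many poles, none of them real. Examples are tanh, SiLU, and the tanh form of GELU.

The GPT-2 architecture has the form (2), with each block counted as two layers. One centers the hidden states and folds the LayerNorm gains and biases into adjacent weights (see Kamoda et al., 2025).

We call $\theta$ **nondegenerate** if:

- **(N1)** $\operatorname{rank}E\ge3$ and $\operatorname{rank}UE\ge2$.
- **(N2)** The matrices $E^\top W_\lambda E$ are linearly independent, and $UM_\lambda E\ne0$ for every head.
- **(N3)** The vectors $E^\top a_i$ are nonzero and pairwise non-parallel, and $Ub_i\ne0$ for every neuron.

These conditions are open and do not involve the positions. They hold generically if $\min(m,d)\ge3$, there are at least two outputs, and there are at most $\min(m,d)^2$ heads.

### 1.2 Measuring dependence on the offset

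Let $n=T-1$. Let $\nu$ be a compactly supported distribution on $(\mathbb R^m)^n$ with a density. Define

$$\Delta(\theta)^2=\mathbb E_{\xi\sim\nu}\sum_{t\le n}\|F_t(\xi;1)-F_t(\xi;0)\|^2 .$$

This involves only the output and only one shift. Training asks for invariance of this kind whenever the offset carries no information, as with randomly shifted positions (Kiyono et al., 2021). Section 5 treats finite vocabularies.

### 1.3 Notations

Let $\Lambda$ be the number of layers that contain heads. Positions $3,\ldots,T-2\Lambda$ are *interior*, and we assume $T\ge2\Lambda+4$.

A *chain* $\gamma=(\lambda_1,\ldots,\lambda_k)$ is a possibly empty list of heads in strictly increasing layers. We put $M_\gamma=M_{\lambda_k}\cdots M_{\lambda_1}$, with $M_\emptyset=I$.

## 2 Incoherence is forced in every layer

Heads carry both content and position from layer to layer, so we track both along chains.

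- A **content vector** is a column of $M_\gamma E$, or a vector $M_\gamma b_i$ with $\gamma$ lying in layers after neuron $i$.
- A **positional increment** is a vector $\delta_{\gamma,j}=M_\gamma(p_{j+1}-p_j)$ with $j$ and $j+1$ interior.

Let $\mathcal C$ and $\mathcal P$ be their respective spans. Such a vector is *available* to layer $\ell$ if it uses only heads and neurons from earlier layers.

**Theorem 1.** *Let $\mathcal K$ be a compact set of nondegenerate parameters, and fix a bounded set of token features. There is a constant $C$, depending on these, on $\nu$ and on the architecture, such that the following hold for all $\theta\in\mathcal K$, content vectors $v$ and positional increments $\delta$.*

1. *(Incoherence.) $|\langle v,\delta\rangle|\le C\Delta(\theta)$.*
2. *(Decoupled weights.) $\|U\delta\|\le C\Delta(\theta)$. For every head $\lambda$ and neuron $i$ to whose layer the vectors involved are available,*
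$$|v^\top W_\lambda\delta|,\quad|\delta^\top W_\lambda v|,\quad|w_\lambda\cdot\delta|,\quad|a_i\cdot\delta|\ \le\ C\Delta(\theta).$$
3. *(Invariant computation.) Move a document with features in the bounded set by one step within the interior. Every attention weight, neuron activation and squared norm $\|h^\ell_t\|^2$ changes by at most $C\Delta(\theta)$. So does every $\langle v,h^\ell_t\rangle$.*

**The exact case.** If $\Delta=0$, then $\mathcal C\perp\mathcal P$, and so $\dim\mathcal C+\dim\mathcal P\le d$. Every direction used for position is given up by the token embedding and by all MLP outputs.

**The kernel factorizes.** Suppose again that $\Delta=0$, and write $K_W(y,y')=\exp(y^\top Wy')$. For available vectors and their linear combinations, part 2 gives

$$K_{W_\lambda}(v+\delta,v'+\delta')=K_{W_\lambda}(v,v')\,K_{W_\lambda}(\delta,\delta').$$

Song and Zhong obtain an approximate factorization by assuming incoherence and a sparse form of $W$. Here both incoherence and the block structure are conclusions.

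**Coherence costs loss.** Give each token a label, and draw the offset uniformly from $\{0,1\}$, independently of the document and labels. Use $F_t$ as logits, with $U$ centered so that the logits sum to zero. Let $\mathrm{Risk}$ denote expected total cross-entropy, and let $\mathrm{Risk}^*$ be its infimum over all causal predictors. Put $\bar F=\frac12(F(\cdot;0)+F(\cdot;1))$.

**Corollary 1.** *On $\mathcal K$, every quantity bounded in Theorem 1 is at most*

$$C'\sqrt{\mathrm{Risk}(\theta)-\mathrm{Risk}(\bar F)}\ \le\ C'\sqrt{\mathrm{Risk}(\theta)-\mathrm{Risk}^*}.$$

Thus any training procedure that stays in $\mathcal K$ and approaches the optimal loss produces incoherence. The first bound is informative even when that loss is out of reach: a coherent model loses to the average of its own two shifted predictions.

## 3 Sinusoids and topic clusters follow

**Theorem 2.** *Let $\theta$ be nondegenerate with $\Delta(\theta)=0$, and put $r=\dim\mathcal P$. Assume $\bigcap_\lambda\ker M_\lambda=\{0\}$ and $T\ge2r+3\Lambda+4$. Then there is a set $\Omega\subset(-\pi,\pi]\setminus\{0\}$ with $|\Omega|\le r$ such that, for every layer and every document in interior positions,*

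$$h^\ell_t(\xi;o)=\bar h^\ell+\phi_0+\sum_{\omega\in\Omega}e^{\mathrm i\omega(t+o)}\phi_\omega,\qquad\phi_0\perp\mathcal P,\quad\phi_\omega\in\mathcal P+\mathrm i\mathcal P. \tag{3}$$

*The vector $\bar h^\ell$ depends only on the layer. The vectors $\phi_0,\phi_\omega$ depend on $\ell$ and on $\xi_1,\ldots,\xi_t$, but not on $o$.*

The $p_j$ were arbitrary trainable vectors. Invariance makes them sinusoidal on the interior, with frequencies shared by all layers however much the amplitudes change.

**Back to the mean-based decomposition.** Pack the window with documents whose features are bounded, and confine attention to each document. Fix a layer and a block of $T'$ consecutive positions. For $j$ in the block, let $h_j$ be the hidden state and let $X_j$ be the current document up to position $j$. Assume that $X_j$ occupies interior positions.

Suppose that, given a latent topic $\vartheta$:

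- the law of $X_j$ does not depend on $j$;
- $X_j$ and $X_{j'}$ are independent when $|j-j'|>w$.

The population form of (1) is $\mu=\mathbb E\operatorname{avg}_jh_j$, $\mathbf{pos}_j=\mathbb Eh_j-\mu$ and $\mathbf{ctx}=\operatorname{avg}_jh_j-\mu$. Put $\chi_\omega=\operatorname{avg}_je^{\mathrm i\omega j}$, and let $\Phi$ bound $\|\phi_0\|+\sum_\omega\|\phi_\omega\|$.

**Corollary 2.** *Under these assumptions and those of Theorem 2,*

$$\mathbf{pos}_j=\sum_{\omega\in\Omega}(e^{\mathrm i\omega j}-\chi_\omega)\,\mathbb E\phi_\omega\in\mathcal P .$$

*There are topic centers $\zeta(\vartheta)$, exactly orthogonal to every $\mathbf{pos}_j$, with*

$$\big(\mathbb E\|\mathbf{ctx}-\zeta(\vartheta)\|^2\big)^{1/2}\le\Phi\Big(2\max_{\omega\in\Omega}|\chi_\omega|+\sqrt{(2w+1)/T'}\Big).$$

Here $|\chi_\omega|\le1/(T'|\sin(\omega/2)|)$, and $\chi_\omega=0$ when $\omega$ completes a whole number of cycles in the block.

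## 4 Normalization is the cause

**The idea of the proof.** The network is analytic, so invariance on ordinary inputs implies invariance on very large ones. Give token $t$ the embedding $u_t/\eta$, with $\|u_t\|=1$ and $\eta\to0$. Layer updates are bounded, so every layer sees almost the same normalized inputs, and

$$F_t=Uu_t+\eta\,U(I-u_tu_t^\top)\big(p_{t+o}+f_t(u)\big)+O(\eta^2),$$

where $f_t$ does not depend on the positions.

For $\delta=p_{t+1}-p_t$, invariance gives $U\delta=\langle u,\delta\rangle Uu$ for all unit $u$ in the range of $E$. By (N1), $U\delta=0$ and $\delta$ is orthogonal to that range. Deeper relations appear at higher orders in $\eta$. The main work is to show that heads and neurons cannot cancel one another at any order.

**Proposition 1.**

1. *At every depth there are nondegenerate networks with $\Delta=0$ whose attention depends on relative position.*
2. *Theorem 1 is false with $\Delta$ replaced by $o(\Delta)$.*
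3. *If normalization is removed, so that $x^\ell_t=h^\ell_t$, there are nondegenerate networks with $\Delta=0$ in which a content vector and a positional increment have cosine arbitrarily close to $1$.*

## 5 Large vocabularies behave like continuous inputs

Let the vocabulary have features $\xi^1,\ldots,\xi^V\in\mathbb R^m$, so that its embedding table is $E[\xi^1,\ldots,\xi^V]$. Let $\Delta_V$ be the largest value of $\|F_t(\xi;1)-F_t(\xi;0)\|$ over all $t$ and all words of length $n$. Let $n_\theta$ be the number of parameters, counting $U$ as a $d\times d$ matrix.

**Proposition 2.**

1. *If $V\ge n_\theta+n$, then for almost every choice of features, every $\theta$ with $\Delta_V(\theta)=0$ has $\Delta(\theta)=0$.*
2. *Draw $\xi^1,\xi^2,\ldots$ independently from a density. Almost surely, for every $\mathcal K$, Theorem 1 holds with $\Delta_V$ in place of $\Delta$ once $V$ is large enough.*

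In both parts the weights may be chosen after seeing the features.

## 6 Related work

The closest mechanism is due to Menary et al. (2024). They argue that a pre-norm layer can read one semantic subspace without interference only if the subspaces form orthogonal spheres. Their requirement is imposed on an individual layer. We constrain only the final output of a deep network, where errors made in different layers might cancel, and we obtain a stability bound.

Empirically, Kamoda et al. (2025) report that GPT-2's position vectors have nearly constant variance away from the window's ends, and small covariance with its token vectors. Theories of training commonly assume exact or approximate orthogonality (Bietti et al., 2023; Nichani et al., 2024; Musat et al., 2026).

Huang et al. (2025) study length generalization for transformers whose internal weight products are translation invariant. They note that this asks for more than offset-invariant outputs. Their model omits normalization. In our model, the analogous internal invariance follows from invariance of the output.

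Shahverdi et al. (2026) derive layerwise equivariance from an identifiability hypothesis, and Ông and Bökman (2026) classify equivariant single attention layers. Henry et al. (2024) and Konda (2026) prove identifiability results for deep attention models. Our inputs vary only in the range of $E$, so the positional directions cannot be probed directly. The invariant networks are also nongeneric.

Several tools are borrowed. Expansion along paths of heads follows Elhage et al. (2021), and separating neurons by their poles goes back to Fefferman (1994). Lemma 1 is a form of the Bautin-ideal argument (see Roytwarf and Yomdin, 1997). Proposition 2 adapts the dimension count of Sontag (2002).

## 7 Limitations

The constants come from analytic continuation and may be very large, so the theorems do not predict the cosines measured in GPT-2. The vocabulary bound exceeds practical sizes, and a freely trained table could fall in the exceptional null set. Pretrained models are also only imperfectly offset invariant (Sinha et al., 2022). We establish a sufficient cause of incoherence, and other causes may operate in practice.

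We do not prove that an optimizer makes $\Delta$ small, that the frequencies are low, or that different topics have different centers. Rotary and ALiBi encodings, ReLU and gated MLPs are outside the model.

## Appendix A. Proofs

### A.1 The difference polynomials

Give token $t$ the embedding $u_t/\eta_t$ and put $g^\ell_t=\eta_th^\ell_t$. For $\eta_t>0$, recursion (2) becomes

$$g^0_t=u_t+\eta_tp_{t+o},\qquad g^\ell_t=g^{\ell-1}_t+\eta_t\Big(\sum_{\lambda\in\mathcal H_\ell}\sum_{s\le t}\kappa^\lambda_{ts}M_\lambda g^{\ell-1}_s+\sum_{i\in\mathcal N_\ell}\tau_{it}b_i+c_\ell\Big). \tag{4}$$

Put $\rho^\ell_t=(\|g^\ell_t\|^2+\varepsilon\eta_t^2)^{-1/2}$, so that $x^\ell_t=\rho^\ell_tg^\ell_t$. The *gates* in (4) are

$$\kappa^\lambda_{ts}=\alpha^\lambda_{ts}\rho^{\ell-1}_s,\qquad\tau_{it}=\sigma(a_i\cdot x^{\ell-1}_t+\beta_i). \tag{5}$$

For unit vectors $u_t$, these formulas are analytic in $(\theta,u,\eta)$ for all $\eta\in\mathbb R^n$, because $g^\ell_t=u_t$ when $\eta_t=0$.

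Now set $\eta_1=\eta_2=0$ and regard the gates with $t\ge3$ as free variables. Then (4) defines polynomials in $(\eta,\kappa,\tau,u)$. Write $[\,\cdot\,]$ for a polynomial at $o=1$ minus the same polynomial at $o=0$. For $3\le t\le n$, $s\le t$, $\lambda\in\mathcal H_\ell$ and $i\in\mathcal N_\ell$, define

$$
\begin{aligned}
Y_t&=[Ug^L_t],&N_t&=[\|g^L_t\|^2],&G^\ell_t&=-[\eta_t(c_\ell+\cdots+c_L)\cdot g^{\ell-1}_t],\\
A_{it}&=[a_i\cdot g^{\ell-1}_t],&K^\lambda_t&=[w_\lambda\cdot g^{\ell-1}_t],&B^\lambda_{ts}&=[(g^{\ell-1}_t)^\top W_\lambda g^{\ell-1}_s].
\end{aligned}
$$

Put $G^\ell_s=K^\lambda_s=0$ for $s=1,2$, and call the whole tuple $D$.

Setting the gates of layers $\ge\ell$ to zero turns $g^L_t$ into $g^{\ell-1}_t+\eta_t(c_\ell+\cdots+c_L)$. Hence

$$[\|g^{\ell-1}_t\|^2]=N_t\big|_{\text{gates of layers}\,\ge\,\ell\text{ set to }0}+2G^\ell_t. \tag{6}$$

The central claim is the following.

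**Proposition 3.** *After substituting $u_s=E\xi_s$, all coefficients of $D$ are $O(\Delta(\theta))$, uniformly on $\mathcal K$.*

Call a polynomial *plain* if it involves only $\eta$ and the $\kappa^\lambda_{ts}$ with $s\ge3$. By (4), $g^\ell_t$ is a plain polynomial plus a linear form in $(u,\tau)$, and only the plain part depends on $o$. In each monomial of the plain part, the $\eta$-degree exceeds the $\kappa$-degree by one. This gives four properties.

- **(P1)** $Y,G,A,K$ are plain, and $Y$ has degree at most one in the gates of each head. Also $B^\lambda_{ts}=Q^\lambda_t\cdot u_s$ for $s=1,2$, with the same plain vector $Q^\lambda_t$.
- **(P2)** $N_t$, and $B^\lambda_{ts}$ for $s\ge3$, have the form $P_0+\sum_{s'}P_{s'}\cdot u_{s'}+\sum_{i,s'}P_{is'}\tau_{is'}$. All coefficients except $P_1,P_2$ are plain. Besides plain variables, $P_2$ involves only the gates $\kappa_{\cdot2}$, and renaming these as $\kappa_{\cdot1}$ gives $P_1$.
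- **(P3)** The components $G,A,K,B$ of layer $\ell$ involve only gates of earlier layers.
- **(P4)** The $\eta$-degree exceeds the $\kappa$-degree by one in each monomial of $K$, and by two in each monomial of the term $P_0$ of $B$.

Give a monomial of $\eta$-degree $k$ the *order* $k$ if it occurs in $Y$ or $N$, and the order $k+1$ otherwise. Let $D^{[k]}$ be the part of order $k$. Each $D^{[k]}$ satisfies (P1)–(P4), and $D^{[0]}=0$.

### A.2 Three lemmas

Fix a nondegenerate $\theta_0$. Let $\mathcal O$ be the Noetherian local ring of real-analytic germs at $\theta_0$, with maximal ideal $\mathfrak m$. Krull's intersection theorem gives $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$ for every ideal $\mathcal I$.

**Lemma 1.** *Let $X$ be a connected analytic manifold, and let $f(\theta,y)$ be analytic for $\theta$ near $\theta_0$ and $y\in X$. Assume one of the following.*

- *$f(\cdot,y)\in\mathcal I$ for all $y$ in a set whose closure has positive measure.*
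- *$\int_Zf(\cdot,y)\,d\nu\in\mathcal I$ for all Borel sets $Z$, where $\nu$ is a compactly supported probability with a density.*

*Then $f(\cdot,y)$ and all its $y$-derivatives lie in $\mathcal I$ for every $y\in X$. So does $\theta\mapsto f(\theta,y(\theta))$ for every analytic $y(\theta)$.*

*Proof.* The class of $f(\cdot,y)$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^k)$ is a linear function of finitely many Taylor coefficients in $\theta$. It is therefore analytic in $y$, and taking it commutes with integration and differentiation in $y$. Either hypothesis makes it vanish on a set of positive measure, hence everywhere. Krull's theorem gives the first claim.

Taylor expansion about $y(\theta_0)$ then puts $f(\theta,y(\theta))$ in every $\mathcal I+\mathfrak m^k$, which gives the second. ∎

In the next three lemmas the weights are those of $\theta_0$. Let $\mathcal E$ be the range of $E$ and $S$ its unit sphere. Write $\sigma_i(u)=\sigma(a_i\cdot u+\beta_i)$ and $\sigma_i'(u)=\sigma'(a_i\cdot u+\beta_i)$.

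Let $S_{\mathbb C}$ be the quadric $u\cdot u=1$ in the complexification of $\mathcal E$. It is smooth and irreducible, and meromorphic identities on $S$ extend to it.

**Lemma 2.** *If polynomials satisfy $P+\sum_i(P_i\sigma_i+Q_i\sigma_i')=0$ on $S$, then $P$ and all $P_i,Q_i$ vanish on $S$.*

*Proof.* Replace each $a_i$ by its projection on $\mathcal E$. For a pole $z$ of $\sigma$, let $Z=\{u\in S_{\mathbb C}:a_i\cdot u+\beta_i=z\}$.

Since $z$ is not real, this is a transversal hyperplane section. Since $\dim\mathcal E\ge3$, it is connected and affinely spans the hyperplane. By (N3), $a_{i'}\cdot u$ is nonconstant on $Z$ for $i'\ne i$. The terms of all other neurons are therefore holomorphic near a dense set of points of $Z$.

Along $Z$, the pole of $\sigma_i'$ has higher order than that of $\sigma_i$, so $Q_i=0$ on $Z$. There are infinitely many disjoint such hypersurfaces, so $Q_i=0$ on $S_{\mathbb C}$. The same argument now gives $P_i=0$, and then $P=0$. ∎

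At $\eta=0$, the attention weights are the softmax $\alpha^\lambda_{ts}(u)$ of $u_t^\top W_\lambda u_s+w_\lambda\cdot u_s$. Let $\mathcal T_n$ be the algebra of finite sums of products $\prod_{s\le n}f_s(u_s)$, with each $f_s$ analytic on $S$.

**Lemma 3 (attention weights are free).** *Let $P(u,\alpha)$ be a polynomial in $\alpha$ with coefficients in $\mathcal T_n$. If $P(u,\alpha(u))=0$ on $S^n$, then $P(u,\alpha)=0$ for all $u\in S^n$ and all arrays $\alpha$ whose rows sum to one.*

*Proof.* Put $y^\lambda_{ts}=\exp(u_t^\top W_\lambda u_s)$ for $s<t$. Clearing the softmax denominators gives a polynomial relation among these functions over $\mathcal T_n$. If $u$ is fixed and the $y$'s range freely over positive numbers, each row of $\alpha$ ranges over its open simplex. So it suffices to prove that the $y$'s are algebraically independent over $\mathcal T_n$.

First, the functions $e^{u\cdot z}$ with distinct $z\in\mathcal E$ are linearly independent on $S$. To see this, choose orthonormal $e_1,e_2,e_3\in\mathcal E$ with the numbers $z\cdot e_1$ distinct, and restrict to the line $e_3+\mathbb C(e_1+\mathrm ie_2)\subset S_{\mathbb C}$. It follows that vectors $z$ independent over $\mathbb Q$ give algebraically independent exponentials.

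We now use induction on $n$. The cases $n=1$ and of no heads are trivial. Write a supposed nonzero relation as

$$\sum_{\mathbf k}y_{n\cdot}^{\mathbf k}\sum_{j=1}^Jf_j(u_n)\,P_{\mathbf kj}=0 .$$

Here $y_{n\cdot}^{\mathbf k}$ runs over monomials in the $q$ variables $y^\lambda_{ns}$, and the $f_j$ are linearly independent. Each $P_{\mathbf kj}$ is a polynomial in the earlier $y$'s over $\mathcal T_{n-1}$. By induction, some $P_{\mathbf kj}$ is a nonzero analytic function on $S^{n-1}$.

Choose $J+1$ points $u^{(1)},\ldots,u^{(J+1)}\in S^{n-1}$ where that function is nonzero. We may also require that the projections on $\mathcal E$ of the $(J+1)q$ vectors $W_\lambda u^{(l)}_s$ be independent over $\mathbb Q$. Indeed, by (N2), each nontrivial rational relation holds only on a null set.

The resulting $(J+1)q$ exponentials of $u_n$ are algebraically independent over $\mathbb R$. But each group of $q$ satisfies a nontrivial relation over $\mathbb R(f_1,\ldots,f_J)$. Their transcendence degree is thus at most $J+(J+1)(q-1)<(J+1)q$, a contradiction. ∎

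### A.3 Heads and neurons cannot cancel

Let $\mathcal D$ be the finite-dimensional space of all tuples that satisfy (P1)–(P4), with $u_s\in\mathcal E$ and with a degree bound large enough to include $D$. Coefficients of the $u_s$ are taken in $\mathcal E$.

*Evaluate* a tuple by putting $\kappa=\alpha(u)$ and $\tau_{it}=\sigma_i(u_t)$. For heads and neurons of layer $\ell$, define

$$
\begin{aligned}
\dot z^\lambda_{ts}&=B^\lambda_{ts}+K^\lambda_s-(G^\ell_t+G^\ell_s)\,u_t^\top W_\lambda u_s-G^\ell_s\,w_\lambda\cdot u_s,\\
\dot\kappa^\lambda_{ts}&=\alpha^\lambda_{ts}\Big(\dot z^\lambda_{ts}-\sum_{s'\le t}\alpha^\lambda_{ts'}\dot z^\lambda_{ts'}-G^\ell_s\Big),\\
\dot\tau_{it}&=\sigma_i'(u_t)\,(A_{it}-G^\ell_t\,a_i\cdot u_t).
\end{aligned}\tag{7}
$$

Put $\dot f_t=\sum_{\lambda,s}\dot\kappa^\lambda_{ts}M_\lambda u_s+\sum_i\dot\tau_{it}b_i$, summing over all layers. Define a linear map $\mathcal L_\theta$ from $\mathcal D$ to functions of $(u,\eta)$ by

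$$(\mathcal L_\theta D)_t=Y_t-\tfrac12N_t\,Uu_t+\eta_t\,U(I-u_tu_t^\top)\dot f_t,\qquad3\le t\le n. \tag{8}$$

**Lemma 4.** *$\mathcal L_{\theta_0}$ is injective on $\mathcal D$.*

*Proof.* Suppose (8) vanishes. By Lemma 3, we may treat the $\alpha^\lambda_{ts}$ with $s\ge2$ as free variables independent of $u$, with $\alpha^\lambda_{t1}=1-\sum_{s\ge2}\alpha^\lambda_{ts}$. All expressions below are analytic on a connected manifold, so a product vanishes identically only if a factor does.

*Step 0: evaluation loses nothing.* A plain polynomial that evaluates to zero is zero. The same holds for a polynomial of the form (P2). Indeed, by Lemma 2, the constant $1$, the coordinates of the $u_s$ and the functions $\sigma_i(u_s)$ are linearly independent on $S^n$. Every coefficient except $P_1$ involves only free variables and so vanishes. Then $P_2=0$ gives $P_1=0$.

*Step 1: neurons.* As a function of $u_t$, each coordinate of (8) has the form in Lemma 2. The coefficient of $\sigma_i'$ gives

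$$\eta_t\,(A_{it}-G^\ell_t\,a_i\cdot u_t)\;U(I-u_tu_t^\top)b_i=0 .$$

The last factor is nonzero for $u_t\perp b_i$, by (N3). Since $A,G$ are plain and $a_i\cdot u_t$ is nonconstant, $A_{it}=G^\ell_t=0$. In particular all $\dot\tau_{it}$ vanish.

*Step 2: heads, from the last layer down.* Let $\lambda\in\mathcal H_\ell$, and assume that $B,K,G$ vanish in all later layers. Take the wedge product of (8) with $Uu_t$:

$$Uu_t\wedge(Y_t+\eta_tU\dot f_t)=0 .$$

Extract the part of degree two in $\alpha^\lambda_{t2},\ldots,\alpha^\lambda_{tt}$. Later heads have $\dot\kappa=0$. By (P3), other heads in layers $\le\ell$ do not involve these variables, and neither does $\dot z^\lambda$. By (P1), $Y_t$ has degree at most one in them. What remains is

$$\Big(\sum_{s\ge2}\alpha^\lambda_{ts}(\dot z^\lambda_{ts}-\dot z^\lambda_{t1})\Big)\Big(Uu_t\wedge UM_\lambda\sum_{s\ge2}\alpha^\lambda_{ts}(u_s-u_1)\Big)=0 .$$

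The second factor is not identically zero. To see this, put all weight on $s=2$, choose $u_2=-u_1$ with $UM_\lambda u_2\ne0$, and use (N1) to choose $u_t$. Hence $\dot z^\lambda_{ts}=\dot z^\lambda_{t1}$ for all $s$.

For $s=1,2$ we have $\dot z^\lambda_{ts}=Q^\lambda_t\cdot u_s-G^\ell_t\,u_t^\top W_\lambda u_s$. Taking $u_2=-u_1$ shows that this expression is identically zero. Replacing $u_t$ by $-u_t$ then gives $Q^\lambda_t=0$ and, by (N2), $G^\ell_t=0$.

This holds for every $t$. So $B^\lambda_{ts}+K^\lambda_s$ evaluates to zero for $s\ge3$. By Step 0 it is the zero polynomial, and by (P4) both summands vanish.

*Step 3: the output.* Now $Y_t=\frac12N_tUu_t$. Since $Y_t$ does not involve $u_t$ and $Y_t\wedge Uu_t=0$, (N1) gives $Y_t=0$. Then $N_t=0$ by Step 0. ∎

### A.4 Proof of Proposition 3

Let $\mathcal I\subset\mathcal O$ be generated by the coordinates of $\int_Z(F_t(\xi;1)-F_t(\xi;0))\,d\nu$, over all $t$ and all Borel sets $Z$. Each generator is bounded by $\Delta(\theta)$, so each element of $\mathcal I$ is $O(\Delta)$ near $\theta_0$. By compactness of $\mathcal K$, it suffices to show that the coefficients of $D$ lie in $\mathcal I$.

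**Fixing the token subspace.** Choose a matrix $J$ such that, at $\theta_0$, the columns of $EJ$ form a basis of $\mathcal E$. Rotating the residual stream changes neither $F$ nor the coefficients in question. By a rotation analytic in $\theta$ and equal to the identity at $\theta_0$, we may assume that $EJ$ has range $\mathcal E$ for all nearby $\theta$.

We prove the claim for $u_s\in\mathcal E$. This suffices because $D$ is affine in $u$, and the columns of finitely many such matrices $J$ span $\mathbb R^m$.

**Passing to large tokens.** For $u\in S^n$ and $\eta>0$, the features $\xi_t=J(EJ)^+u_t/\eta_t$ are analytic in $\theta$. By Lemma 1, the output difference at these inputs lies in $\mathcal I$. Apply Lemma 1 again, to (4)–(5) on $S^n\times\mathbb R^n$. It shows that all Taylor coefficients of the output difference at $\eta=0$ lie in $\mathcal I$.

Fix $u$, set $\eta_1=\eta_2=0$, and work in $(\mathcal O/\mathcal I)[[\eta_3,\ldots,\eta_n]]$. The output difference is zero in this ring. Let $\mathfrak n$ be the ideal generated by the $\eta$'s.

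**Induction on the order.** Let $k\ge1$, and assume that $D^{[k']}$ vanishes modulo $\mathcal I$ for all $k'<k$. Then $Y,N\in\mathfrak n^k$ and $G,A,K,B\in\mathfrak n^{k-1}$. Form the dotted quantities (7) from $D^{[k]}$. They are homogeneous of degree $k-1$ in $\eta$.

We claim that the true gates (5) at the two offsets differ by $\dot\kappa,\dot\tau$ modulo $\mathfrak n^k$. Assume this for layers before $\ell$. The gates of layer $\ell$ are analytic functions of $\eta$ and of the scalars

$$\|g^{\ell-1}_t\|^2,\qquad a_i\cdot g^{\ell-1}_t,\qquad w_\lambda\cdot g^{\ell-1}_s,\qquad(g^{\ell-1}_t)^\top W_\lambda g^{\ell-1}_s .$$

Each scalar changes for two reasons: the earlier gates change, and its polynomial changes. The first change lies in $\mathfrak n\cdot\mathfrak n^{k-1}$, because every gate in (4) is multiplied by some $\eta_t$. By (6) and the definitions, the second change is, respectively,

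$$2G^\ell_t,\qquad A_{it},\qquad K^\lambda_s,\qquad B^\lambda_{ts}\pmod{\mathfrak n^k}.$$

Modulo $\mathfrak n^k$, we may keep only the order-$k$ parts of these polynomials and evaluate them at the gates of $\eta=0$.

For an analytic function $\psi$, we have $\psi(y')-\psi(y)=\Psi\cdot(y'-y)$, where $\Psi$ is analytic and equals the derivative of $\psi$ when $y'=y$. The two offsets agree at $\eta=0$, so we may linearize there. Thus $\rho^{\ell-1}_t$ changes by $-G^\ell_t$, the attention scores by $\dot z$, and the gates by $\dot\kappa,\dot\tau$, all modulo $\mathfrak n^k$. This proves the claim.

The gate-dependent part of $g^L_t$ is $\eta_t(\sum\kappa^\lambda_{ts}M_\lambda u_s+\sum\tau_{it}b_i)$ plus terms of $\eta$-degree at least two. Changing the gates therefore changes $g^L_t$ by $\eta_t\dot f_t$ modulo $\mathfrak n^{k+1}$. To the same precision, $Ug^L_t$ changes in total by $Y_t+\eta_tU\dot f_t$, and $\|g^L_t\|^2$ by $N_t+2\eta_tu_t\cdot\dot f_t$. Linearizing the final normalization gives

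$$0=F_t|_{o=1}-F_t|_{o=0}\equiv(\mathcal L_\theta D^{[k]})_t\pmod{\mathfrak n^{k+1}}.$$

The right side is homogeneous of degree $k$ in $\eta$. So its value at each real point $(u,\eta)$ belongs to $\mathcal I$.

By Lemma 4, some choice of $\dim\mathcal D$ scalar evaluations of $\mathcal L_{\theta_0}$ gives an invertible matrix. The same evaluations of $\mathcal L_\theta$ give a matrix with an analytic inverse near $\theta_0$. Hence the coefficients of $D^{[k]}$ lie in $\mathcal I$. This completes the induction. ∎

### A.5 Proof of Theorem 1

Set $\eta_t=1$ for $t\ge3$ and $u_s=E\xi_s$. Expanding (4) gives a sum over paths. A path for the chain $\gamma=(\lambda_1,\ldots,\lambda_k)$ visits positions $s_0\le\cdots\le s_k=t$ and has the monomial $\prod_l\kappa^{\lambda_l}_{s_ls_{l-1}}$.

When $s_0\ge3$, this monomial has coefficient $M_\gamma(p_{s_0+1}-p_{s_0})$ in $[g^L_t]$. Its product with a coordinate of $\xi_{s_0}$, or with $\tau_{is_0}$ for an earlier neuron $i$, has a content vector as its coefficient in $g^L_t$.

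**Part 1.** For $\delta=\delta_{\gamma,j}$, let $\mathsf m$ be the monomial of the path $j,j+1,\ldots,t$, where $t=j+|\gamma|$. For $v$ with chain $\gamma'$, let $\mathsf m'_t$ be $\prod_{\lambda\in\gamma'}\kappa^\lambda_{tt}$ times the source variable of $v$ at position $t$.

The coefficient of $\mathsf m\mathsf m'_t$ in $N_t$ is $2\langle v,\delta\rangle$ plus terms $2\langle\tilde v,\tilde\delta\rangle$. The extra terms arise when some of the loops $\kappa^\lambda_{tt}$ are assigned to the positional path. In each of them, $\tilde v$ has a shorter chain than $v$, and $\tilde\delta$ is again an increment at $j$. Proposition 3 and induction on $|\gamma'|$ give part 1.

**Part 2.** The coefficients of $\mathsf m$ in $Y_t$, $A_{it}$ and $K^\lambda_t$ are $U\delta$, $a_i\cdot\delta$ and $w_\lambda\cdot\delta$.

The coefficient of $\mathsf m\mathsf m'_{t+1}$ in $B^\lambda_{t+1,t}$ is exactly $v^\top W_\lambda\delta$, because variables at position $t+1$ can only belong to the query. The induction from part 1, applied to $B^\lambda_{tt}$, bounds $v^\top W_\lambda\delta+\delta^\top W_\lambda v$. Subtracting gives the remaining bound.

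**Part 3.** Index the document by its absolute positions before the move, and set all gates that involve other positions to zero. The cases $o=0,1$ of (4) then describe the two placements.

By Proposition 3 and (6), the polynomials that determine each layer's gates and norms differ by $O(\Delta)$ in their coefficients. The maps (5) are Lipschitz on the bounded sets involved. Induction over layers shows that gates and squared norms change by $O(\Delta)$.

Each hidden state therefore changes by a bounded linear combination of increments, plus $O(\Delta)$. Part 1 gives the last assertion. ∎

### A.6 Proof of Theorem 2

Here $D=0$ after the substitution $u_s=E\xi_s$. For a nonempty chain $\gamma$ whose first head is in layer $\ell$, put

$$\pi_{\gamma,j}=M_\gamma(p_j+c_1+\cdots+c_{\ell-1}),\qquad\pi_{\emptyset,j}=p_j+c_1+\cdots+c_L .$$

These are the coefficients of the plain path monomials in $g^L_t$ at $o=0$. Let $\mathcal J=\{3,\ldots,n-2\Lambda\}$. We claim that for $j,j'\in\mathcal J$ and $\gamma'\ne\emptyset$,

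$$\langle\pi_{\gamma,j+1},\pi_{\gamma',j'+1}\rangle=\langle\pi_{\gamma,j},\pi_{\gamma',j'}\rangle\qquad\text{if }\gamma\ne\emptyset\text{ or }j-j'\ge\Lambda. \tag{9}$$

If $\gamma\ne\emptyset$, take strictly increasing paths from $j$ and $j'$ to $n$, with disjoint intermediate positions in $\{n-2\Lambda+1,\ldots,n-1\}$. Their product splits into two path monomials in only one way, up to order. Its coefficient in $N_n$ gives (9).

If $\gamma=\emptyset$, take a strictly increasing path from $j'$ to $j$ and use its coefficient in $N_j$.

**The shift acts as a rotation.** Let $\mathcal P'\subset\mathcal P$ be spanned by the increments with nonempty chains. For $\gamma\ne\emptyset$ and interior $j$, write $\pi_{\gamma,j}=\bar\pi_\gamma+y_{\gamma,j}$, with $y_{\gamma,j}\in\mathcal P'$ and $\bar\pi_\gamma\perp\mathcal P'$. The vector $\bar\pi_\gamma$ does not depend on $j$.

By (9), the families $(y_{\gamma,j})$ and $(y_{\gamma,j+1})$, $j\in\mathcal J$, have the same Gram matrix. So an orthogonal map $R$ of $\mathcal P'$ satisfies $Ry_{\gamma,j}=y_{\gamma,j+1}$. The range of $R-I$ is all of $\mathcal P'$, so $1$ is not an eigenvalue.

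Let $e^{\mathrm i\omega}$, $\omega\in\Omega$, be the eigenvalues of $R$. Diagonalizing $R$ writes each $y_{\gamma,j}$ as a combination of the $e^{\mathrm i\omega j}$ with coefficients in $\mathcal P'+\mathrm i\mathcal P'$.

**The positions are sinusoidal.** The $M_\lambda$ have no common kernel, so $p_j$ is an affine function of the vectors $\pi_{(\lambda),j}$. Hence $p_j=\bar p+\sum_\omega e^{\mathrm i\omega j}y_\omega$ on the interior. Taking differences and inverting a Vandermonde matrix shows that $y_\omega\in\mathcal P+\mathrm i\mathcal P$.

**The constant parts are orthogonal to $\mathcal P$.** Apply (9) with $\gamma=\emptyset$, letting $j'$ range over the first $r+1$ elements of $\mathcal J$ and $j$ over the last $r+1$. The bound on $T$ ensures $j-j'\ge\Lambda$.

On this grid the functions $e^{\mathrm i(\omega j+\omega'j')}$, with $\omega,\omega'\in\Omega\cup\{0\}$, are linearly independent. The coefficient at $(\omega,0)$ gives $(e^{\mathrm i\omega}-1)\,y_\omega\cdot\bar\pi_{\gamma'}=0$. Thus $\bar\pi_{\gamma'}\perp\mathcal P$.

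Finally, expand $h^\ell_t$ along paths. Its gates do not depend on the offset, by part 3 of Theorem 1. Put $\bar h^\ell=\bar p+c_1+\cdots+c_\ell$. Collect the content vectors and the $\bar\pi_\gamma$ into $\phi_0$, and collect the remaining terms by frequency. Since $\mathcal C\perp\mathcal P$, this is (3). ∎

### A.7 Remaining proofs

**Proof of Corollary 1.** Since $\|x^L_t\|\le1$, the logits are bounded on $\mathcal K$. Cross-entropy is strongly convex on bounded sets of centered logits. Therefore $\mathrm{Risk}(\theta)-\mathrm{Risk}(\bar F)\ge c\,\Delta(\theta)^2$ for some $c>0$. Also $\mathrm{Risk}(\bar F)\ge\mathrm{Risk}^*$. Apply Theorem 1. ∎

**Proof of Corollary 2.** The conditional means of $\phi_0$ and $\phi_\omega$ do not depend on $j$. Taking expectations in (3) gives the formula for $\mathbf{pos}_j$.

Put $\zeta(\vartheta)=\mathbb E[\phi_0\mid\vartheta]-\mathbb E\phi_0$, which is orthogonal to $\mathcal P$. Then

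$$\mathbf{ctx}-\zeta(\vartheta)=\sum_\omega\chi_\omega\big(\mathbb E[\phi_\omega\mid\vartheta]-\mathbb E\phi_\omega\big)+\operatorname{avg}_j\big(h_j-\mathbb E[h_j\mid\vartheta]\big).$$

The first sum has norm at most $2\Phi\max|\chi_\omega|$. In the second, each term has mean square at most $\Phi^2$ and is correlated with at most $2w+1$ terms. ∎

**Proof of Proposition 1.** Split $\mathbb R^d=\mathcal C_0\oplus\mathcal P_0$ orthogonally. Let $R\ne I$ be a rotation that fixes $\mathcal C_0$, and put $p_j=R^jy$ with $y\in\mathcal P_0$ and $Ry\ne y$.

Take the columns of $E$, the rows of $U$, and all $a_i,b_i,c_\ell,w_\lambda$ in $\mathcal C_0$. Let $W_\lambda$ and $M_\lambda$ be block diagonal and equal to the identity on $\mathcal P_0$. Induction over layers gives $h^\ell_t(\xi;o+1)=Rh^\ell_t(\xi;o)$. Since $UR=U$, we get $\Delta=0$.

The scores of the first attention layer contain the term $y^\top R^{s-t}y$, which depends on relative position. Nondegeneracy concerns only the $\mathcal C_0$ blocks, and holds for generic blocks of large enough dimension. This proves part 1.

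For part 2, add $\epsilon v$ to one interior $p_j$, where $v$ is a nonzero column of $E$. Then $\Delta=O(\epsilon)$, while some increment has $|\langle v,\delta\rangle|=\epsilon\|v\|^2$.

For part 3, remove normalization from the network of part 1. It is still invariant. Any invertible change of coordinates $h\mapsto Hh$ can now be absorbed into the weights, preserving the output and (N1)–(N3). Take $H=I+zv\delta^\top$ with $\delta=p_4-p_3$. It fixes $v$ and sends $\delta$ to $\delta+z\|\delta\|^2v$. Let $z\to\infty$. ∎

**Proof of Proposition 2.** Let $f_\theta=F(\cdot;1)-F(\cdot;0)$. For part 1, only the kernel of $U$ matters, so we may take $U$ to be $d\times d$.

Restrict parameters and features to a bounded box; countably many boxes suffice. There $f$ is definable in the o-minimal structure of restricted analytic functions. For definable sets, the dimension is at most the dimension of a projection plus the largest fiber dimension, and projections do not increase dimension (van den Dries, 1998, Chapter 4).

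Suppose $f_\theta\not\equiv0$ but $\Delta_V(\theta)=0$. Read $\xi^1,\ldots,\xi^V$ in order, maintaining a prefix for which $f_\theta(\text{prefix},\cdot)\not\equiv0$. Append a token if this property is preserved, and reject it otherwise.

The prefix never reaches length $n$, so at least $V-n+1$ tokens are rejected. Each rejected token lies in a proper analytic subset of $\mathbb R^m$ determined by $\theta$ and the earlier tokens. For each pattern of rejections, the set of such pairs of parameters and features therefore has dimension at most

$$n_\theta+Vm-(V-n+1)<Vm .$$

Its projection to the features is a null set.

For part 2, almost surely the words over $\{\xi^1,\xi^2,\ldots\}$ have a closure of positive measure. In Section A.4, let $\mathcal I$ be generated by the values of $f_\theta$ on these words, and use the first hypothesis of Lemma 1. Near each $\theta_0$, the coefficients of $D$ are then combinations of finitely many of these values. By compactness, finitely many words suffice on all of $\mathcal K$. ∎
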